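# An exchange rate between class separation and unlabeled data in semi-supervised classification

Claude

*Autonomous unpublished manuscript*

**Abstract:** The criterion AIC_cond selects a generative classifier with a penalty which depends on the overlap of the classes and on the proportion of labeled data. This paper asks how much unlabeled data a given increase in separation is worth. The true classes are Gaussian with a common covariance matrix, in any number and any dimension. For every covariance model with free proportions and means, we prove that dilating the means strictly decreases the penalty. For the known-covariance and the quadratic models, a dilation by a factor $c$ lowers it more than multiplying the sample size by $c^2$ with unlabeled data, and the exponent 2 is optimal. These results hold for each eigenvalue of the fraction of missing information. They therefore show that the local rate of the EM algorithm and the efficiencies of logistic regression are monotone in the separation. The same argument applies to repeated measurements in any regular generative model. Counterexamples show that monotonicity fails with fixed proportions, with unequal true variances, and for a dilation along one axis.

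**Key-words:** Generative Models, Gaussian Mixture Models, Missing Information, EM Algorithm, Class Separation, Information Criteria

## 1 Introduction

A generative classifier can be fitted on labeled and unlabeled observations together. What the unlabeled ones bring depends on the geometry of the problem. They are nearly as good as labeled observations when the classes are far apart, and they say almost nothing about the decision rule when the classes nearly coincide.

Vandewalle, Biernacki, Celeux and Govaert [19] obtained a quantity which combines both ingredients. Their criterion AIC_cond rests on the penalty $\nu-\mathrm{tr}(JJ_\beta^{-1})$. Here $\nu$ is the number of parameters, and $J$ and $J_\beta$ are the information matrices for unlabeled data and for data labeled in proportion $\beta$. They assert that this penalty grows with the overlap, plot it for two univariate classes, and refer to the thesis [18] for particular Gaussian cases. The penalty also decreases when unlabeled data are added. A practitioner can thus lower it by measuring more precisely or by collecting more unlabeled observations, and it is natural to ask for the rate of exchange between the two.

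Even the direction of the first effect is not obvious. Noise reduces the information in an unlabeled observation, but it also reduces the information in a labeled one, and the penalty depends on their ratio. The results we know on this ratio, reviewed in Section 2, concern two classes, large separation or vanishing separation.

In this paper, we compare any two separations of a Gaussian mixture with a common covariance matrix. Writing $\mathrm{pen}(t,\beta)$ for the penalty at separation $t$, we prove that it is strictly decreasing in $t$. For the known-covariance and the quadratic models we prove that
$$\mathrm{pen}(ct,\beta)<\mathrm{pen}(t,\beta/c^2)\qquad(c>1),$$
with an optimal exponent. We also show that the general statement "more overlap gives a larger penalty" is false.

Section 2 expresses the penalty through a set of eigenvalues and reviews earlier work. The comparison results are stated in Section 3 and the counterexamples in Section 4. Section 5 is a discussion, and all proofs are in the appendices.

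## 2 The predictive penalty and the information odds

We first diagonalize the penalty, and then list other quantities governed by the same eigenvalues.

### 2.1 Notation

Let $x$ be the vector of predictors and $z\in\{1,\dots,g\}$ the label, with $g\ge2$. The model $p(x,z;\theta)$, $\theta\in\mathbb R^\nu$, contains the true distribution at $\theta_0$, and all class proportions $\pi_k$ are positive. The model is assumed regular in the following sense. The score $\nabla\log p(x,z;\theta_0)$ is centered, its covariance matrix $J_c$ is finite and positive definite, and its conditional expectation given $x$ is the marginal score $\nabla\log p(x;\theta_0)$. The covariance matrix of the marginal score is $J$.

Among $n$ observations, $n_\ell=\beta n$ are labeled, with $0<\beta\le1$. We put $J_\beta=\beta J_c+(1-\beta)J$.

Let $0\le\lambda_1\le\dots\le\lambda_\nu\le1$ be the eigenvalues of $J_c^{-1}J$. We call
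$$\omega_i=\frac{\lambda_i}{1-\lambda_i}\in[0,\infty]$$
the *information odds*. Exactly $r=\mathrm{rank}(J_c-J)$ of them are finite. Simultaneous diagonalization of $J$ and $J_c$ gives
$$\mathrm{pen}=\nu-\mathrm{tr}(JJ_\beta^{-1})=\sum_{i=1}^r\frac{\beta}{\beta+\omega_i}.\tag{1}$$

### 2.2 Related quantities and earlier results

#### 2.2.1 The loss and the data-driven penalty

Let $\hat\theta_{\mathbf x,\mathbf z}$ and $\hat\theta_{\mathbf x}$ be the maximum likelihood estimators with and without the labels. Under the usual conditions, Lemmas 1 and 3 of [19] give
$$\sqrt n(\hat\theta_{\mathbf x,\mathbf z}-\theta_0)\to\mathcal N(0,J_\beta^{-1}),\qquad \sqrt n(\hat\theta_{\mathbf x,\mathbf z}-\hat\theta_{\mathbf x})\to\mathcal N(0,J^{-1}-J_\beta^{-1}).$$
Two statistics are then asymptotically quadratic forms. One is $2n_\ell$ times the Kullback–Leibler loss of the fitted distribution of $z$ given $x$. The other is $2\log[p(\mathbf x;\hat\theta_{\mathbf x})/p(\mathbf x;\hat\theta_{\mathbf x,\mathbf z})]$, by which AIC_cond estimates (1). Both converge in distribution to
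$$\sum_{i=1}^r\frac{\beta}{\beta+\omega_i}\,Z_i^2,\tag{2}$$
with independent standard normal $Z_i$. For a given number of labels, the penalty thus also measures the prediction loss.

#### 2.2.2 The efficiency of logistic regression

For linear and quadratic discriminant analysis (LDA and QDA), the distribution of $z$ given $x$ is a logistic model with $r$ parameters. Let $I_{\rm log}$ be its information matrix and $C$ the Jacobian of its parameter with respect to $\theta$, so that $J_c-J=C^\top I_{\rm log}C$. The principal asymptotic efficiencies of logistic regression relative to the generative fit are the eigenvalues of $\beta I_{\rm log}CJ_\beta^{-1}C^\top$. These are the terms of (1). For two-class LDA, Efron [6] computed and tabulated efficiencies of this kind, and O'Neill [15] did so for the value of unlabeled observations.

#### 2.2.3 The rate of EM

The Jacobian of the population EM map at $\theta_0$ is the fraction of missing information $I-J_c^{-1}J_\beta$ [5]. Its nonzero eigenvalues are $(1-\beta)/(1+\omega_i)$, and this includes the unsupervised case $\beta=0$. It has long been observed that EM is slow for overlapping components [17].

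At large separation, Ma, Xu and Jordan [13] proved that the rate tends to zero. Bounds which are exponentially small in the squared separation appear in [1] for the contraction factor and in [3] for the missing information. At vanishing separation, the likelihood expands in moments [11], and the Fisher eigenvalues of orbit recovery mixtures split into groups of different orders [8]. Lemma 3 below follows this last idea. None of these results orders the rates at two given separations.

#### 2.2.4 Information under noise

If only the proportions are unknown, noise leaves $J_c$ unchanged, and monotonicity is the ordinary data-processing inequality. The $\lambda_i$ are then squared canonical correlations between $z$ and $x$. Klartag and Ordentlich [12] bound the largest such correlation for a Gaussian channel through the Poincaré constant of the input, which is infinite for a finite set of means. Spectral gaps of conditional expectations are used for maximal correlation in [4] and for Fisher information in the central limit theorem in [10]. We also use such a gap, in combination with the classical tangent estimate for subspace iteration [16].

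## 3 A monotonicity law for the penalty

We work first under the following hypothesis.

**(H1):** The true class-conditional distributions are $\mathcal N(t\mu_k,\Sigma)$ on $\mathbb R^d$, where $t>0$ and $\mu_1,\dots,\mu_g$ are distinct. The model is Gaussian with free proportions and free means. Its covariance matrices $(\Sigma_1,\dots,\Sigma_g)$ are either known or smooth functions of a separate parameter, with injective derivative at the true value.

Only $t$ varies. The hypothesis covers LDA, QDA, and each eigenvalue decomposition model of [2] with free proportions, wherever its parametrization is regular. It includes the example plotted in [19]. The following proposition is proved in Appendix A.

**Proposition 1** *Under (H1), $r$ does not depend on $t$, and $\omega_1(t),\dots,\omega_r(t)$ are positive and strictly increasing. Hence $\mathrm{pen}(t,\beta)$ is strictly decreasing in $t$ for every $\beta\in(0,1]$.*

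By Section 2.2, the limit law (2) is stochastically decreasing in $t$, and every principal efficiency of logistic regression decreases. For $0\le\beta<1$, so does every nonzero eigenvalue of the EM Jacobian. No condition is placed on the number of classes, their proportions or the size of the separation.

Two models allow a quantitative statement. Let $\mathcal M_1$ be the model with known covariance matrix and $\mathcal M_2$ the model with unrestricted class covariance matrices (QDA). Let $\kappa=(\kappa_1,\dots,\kappa_d)$ be the eigenvalues of
$$\Sigma^{-1}\sum_k\pi_k(\mu_k-\bar\mu)(\mu_k-\bar\mu)^\top,\qquad\bar\mu=\sum_k\pi_k\mu_k.$$
Multi-indices $\alpha\in\mathbb N^d$ have degree $|\alpha|=\sum_i\alpha_i$. The next result is proved in Appendix B.

**Proposition 2** *Assume (H1) with the model $\mathcal M_q$, $q\in\{1,2\}$. Then $r=(g-1)\binom{d+q}{d}$ and the following statements hold.*

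*(i) For $i\le r$, $\omega_i(t)/t^2$ is strictly increasing. Hence, for all $t>0$, $c>1$ and $\beta\in(0,1]$,*
$$\mathrm{pen}(ct,\beta)<\mathrm{pen}(t,\beta/c^2).\tag{3}$$

*(ii) For every choice of proportions and means and every $\epsilon>0$, (3) fails for some $t,c,\beta$ when $c^2$ is replaced by $c^{2+\epsilon}$.*

*(iii) For all $t$ and $\beta$,*
$$\mathrm{pen}(t,\beta)\le r-\sum_{|\alpha|=q+1}\frac{t^2\,\alpha^\top\kappa}{\beta+t^2\,\alpha^\top\kappa},\tag{4}$$
*and the difference between the two sides tends to zero as $t\to0$ with $\beta/t^2$ fixed.*

With $n_\ell$ fixed, dividing $\beta$ by $c^2$ means multiplying $n$ by $c^2$. So halving the noise standard deviation is worth more than quadrupling the sample with unlabeled data. For the example of [19], with two balanced univariate classes at distance $\Delta$, the bound (4) reads
$$\mathrm{pen}\le3-\frac{3\Delta^2}{4\beta+3\Delta^2}.$$

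When the true covariance matrices differ, a comparison remains possible if the noise is of similar size relative to each class (proof in Appendix C).

**Proposition 3** *Consider the model $\mathcal M_2$ with arbitrary true means and positive definite covariance matrices $\Sigma_k$. Let $\tilde\omega_i$ be the odds after independent $\mathcal N(0,\Gamma)$ noise is added to $x$. If all eigenvalues of all the $\Sigma_k^{-1}\Gamma$ lie in $[\delta_-,\delta_+]$, with $\delta_-\ge0$, then*
$$\tilde\omega_i\le\frac{(1+\delta_+)^2}{(1+\delta_-)^3}\,\omega_i\qquad(1\le i\le\nu).$$
*In particular, the noise does not lower the penalty when $\delta_+\le\frac32\delta_-$.*

Outside the Gaussian family, separation can be increased by repeating the measurement. The next proposition, proved in Appendix D, needs no distributional assumption beyond regularity.

**Proposition 4** *Suppose that each individual is measured $m$ times, with joint density $\pi_z\prod_{j=1}^mp(x_j|z;\eta)$. The proportions are free and $\eta$ is a separate parameter. Then each $\omega_i(m)$ is nondecreasing in $m\ge1$, so the penalty $\mathrm{pen}_m(\beta)$ is nonincreasing.*

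*If the measurements take finitely many values, with unrestricted positive probabilities in each class, then $\omega_i(m)/(m-1)$ is nondecreasing in $m\ge2$, and*
$$\mathrm{pen}_m(\beta)\le\mathrm{pen}_l\Big(\beta\,\frac{l-1}{m-1}\Big)\qquad(2\le l\le m).$$

The second case is the multinomial model of semi-supervised text classification [14], with $m$ the document length.

## 4 Counterexamples

The examples of this section show that the hypotheses above cannot simply be dropped. They are proved in Appendices E to G.

### 4.1 Fixing the proportions

**Proposition 5** *Take two classes $\mathcal N(-t,1)$ and $\mathcal N(t,1)$. Let the model have free means, a free common variance and proportions fixed at their true value $1/2$. For each $\beta$,*
$$\mathrm{pen}(t,\beta)=1+\beta t^2+O(t^4)\qquad(t\to0).$$

In this standard model, the penalty therefore rises when the classes begin to separate.

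### 4.2 Estimating a common variance

LDA satisfies Proposition 1, but it does not satisfy the exchange inequality (3).

**Proposition 6** *Take three classes with unit variance, proportions $(\frac14,\frac14,\frac12)$ and means $(-t,t,Mt)$, and use the LDA model. There exist $M$, $t$ and $\beta$ such that $\mathrm{pen}(2t,\beta)>\mathrm{pen}(t,\beta/4)$.*

### 4.3 Separating classes with unequal variances

Let $\phi$ denote the standard normal density.

**Proposition 7** *Take the classes $\mathcal N(0,1)$ and $\mathcal N(\Delta,\sigma^2)$ with proportions $\sigma$ and $1-\sigma$, and use the model $\mathcal M_2$. For fixed $\Delta$ and $\beta$,*
$$\mathrm{pen}\sim2\beta\sigma\sqrt{\log(1/\sigma)}\;(3+\Delta^4)\,\phi(\Delta)\qquad(\sigma\to0).$$

The ratio of the penalties at $\Delta=\sqrt3$ and $\Delta=1$ thus tends to $3/e>1$.

### 4.4 Dilating along one axis

**Proposition 8** *Take five equally likely classes in $\mathbb R^2$, with identity covariance matrix and means*
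$$t\,\big(M\cos(2\pi k/5),\ \sin(2\pi k/5)\big),\qquad k=1,\dots,5.$$
*For each of $\mathcal M_1$ and $\mathcal M_2$, there exist $M>1$, $t$ and $\beta$ for which the penalty is strictly larger than it is with $M=1$ and the same $t$ and $\beta$.*

The data with $M=1$ can be produced from those with $M>1$ by adding noise to the first predictor and rescaling it. They are thus less informative about the label for every decision problem, and yet they have the smaller penalty.

## 5 Discussion

The penalty of AIC_cond is monotone along dilations of a homoscedastic Gaussian mixture, and so is the whole spectrum of the missing information. For the known-covariance and quadratic models, the signal-to-noise ratio $t^2$ buys at least a proportional increase in sample size. The reason is the same in all cases: the scores are the functions which noise damages least. With fixed proportions, some functions of the label alone are no longer scores. With noise along one axis, polynomials of high degree in the other variables are left intact. Section 4 shows that the conclusion can then fail.

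All statements concern the information matrices of a correctly specified model, and hence first-order asymptotics. We have not determined whether LDA satisfies (3) with two classes, or with a smaller positive exponent in general. Nor do we claim that the constant $3/2$ in Proposition 3 is optimal.

## A Proof of Proposition 1

Let $\mathcal L$ be the space of square integrable functions of $(x,z)$. Let $\mathcal S$ be the span of the constant function and the components of the complete score, and let $\Pi$ be the orthogonal projection on $\mathcal S$. Put
$$Pf=\mathbb E[f|x],\qquad Q=I-P,\qquad\mathcal R=\{e\in\mathcal L:Pe=0\}.$$
In the next two lemmas, $\mathcal L$ may be replaced by any closed subspace which contains $\mathcal S$ and is stable under $P$.

**Lemma 1** *For $1\le i\le\nu$,*
$$\omega_i=\min_{\mathcal E\subset\mathcal R,\ \dim\mathcal E=i}\ \ \max_{e\in\mathcal E\setminus\{0\}}\frac{\|e-\Pi e\|^2}{\|\Pi e\|^2}.$$
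*The ratio is infinite when $\Pi e=0$, and an empty minimum is infinite.*

**Proof of Lemma 1**

For $s=s_0+v^\top\nabla\log p(x,z;\theta_0)$ with $s_0$ constant, we have
$$\|s\|^2=s_0^2+v^\top J_cv,\qquad\|Qs\|^2=v^\top(J_c-J)v.$$
So the nonzero eigenvalues of $\Pi Q\Pi$, in decreasing order, are $\rho_i=1-\lambda_i=1/(1+\omega_i)$ for $i\le r$. The operator $Q\Pi Q$ has the same nonzero eigenvalues, and its quadratic form on $\mathcal R$ is $\|\Pi e\|^2$. The Courant–Fischer theorem gives
$$\rho_i=\max_{\mathcal E}\min_e\frac{\|\Pi e\|^2}{\|e\|^2}\qquad(i\le r),$$
which is the claim by Pythagoras' theorem. For $i>r$, every $\mathcal E$ meets the kernel of $\Pi$ nontrivially, and both sides are infinite. ∎

Now let $y$ be a random variable which is independent of $z$ given $x$. Suppose that $(y,z)$ follows a regular model with $\nu$ parameters, whose objects are marked with a tilde. Put $Tf=\mathbb E[f|y,z]$.

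**Lemma 2** *Assume that $T$ maps $\mathcal S$ into $\tilde{\mathcal S}$ and $\mathcal L\ominus\mathcal S$ into $\tilde{\mathcal L}\ominus\tilde{\mathcal S}$. Assume that, for some $a,b>0$,*
$$\|Ts\|^2\ge a\|s\|^2\quad(s\in\mathcal S),\qquad\|Tf\|^2\le b\|f\|^2\quad(f\in\mathcal L\ominus\mathcal S).$$
*Then $\tilde\omega_i\le(b/a)\,\omega_i$ for all $i$. The inequality is strict for $i\le r$ if the second bound is strict at $f=e-\Pi e$ for every nonzero $e\in\mathcal R$.*

**Proof of Lemma 2**

If $e\in\mathcal R$, conditional independence gives $\mathbb E[e|x,y]=\mathbb E[e|x]=0$. Hence $\mathbb E[Te|y]=\mathbb E[e|y]=0$, so $T\mathcal R\subset\tilde{\mathcal R}$. The mapping assumptions give $\tilde\Pi T=T\Pi$.

There is nothing to prove for $i>r$. For $i\le r$, let $\mathcal E$ attain the minimum in Lemma 1. For nonzero $e\in\mathcal E$ we have $\Pi e\ne0$, so $\tilde\Pi Te=T\Pi e\neq0$. Thus $T\mathcal E$ is a subspace of $\tilde{\mathcal R}$ of dimension $i$, and
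$$\frac{\|Te-\tilde\Pi Te\|^2}{\|\tilde\Pi Te\|^2}=\frac{\|T(e-\Pi e)\|^2}{\|T\Pi e\|^2}\le\frac ba\,\frac{\|e-\Pi e\|^2}{\|\Pi e\|^2}\le\frac ba\,\omega_i.$$
Lemma 1 applied to $(y,z)$ gives the result. Under the additional assumption, the first inequality is strict at every point of the compact unit sphere of $\mathcal E$, so the result is strict. ∎

**Proof of Proposition 1**

The odds are invariant under affine changes of $x$, so we take $\Sigma=I$. Write $x=t\mu_z+w$, where $w$ is standard normal and independent of $z$. Let $h_\alpha$ be the orthonormal Hermite polynomials. Let $\mathcal H_j$ be the span of the functions $\mathbf 1_{\{z=k\}}h_\alpha(w)$ with $|\alpha|=j$. Then $\mathcal L$ is the orthogonal sum of the $\mathcal H_j$.

The constant and the scores of the proportions span $\mathcal H_0$. The scores of the means span $\mathcal H_1$. The scores of the covariance parameter have the form $\frac12(w^\top\dot\Sigma_zw-\mathrm{tr}\,\dot\Sigma_z)$, where $\dot\Sigma_z$ is a derivative of $\Sigma_z$, and they span a subspace $\mathcal V\subset\mathcal H_2$. Therefore
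$$\mathcal S=\mathcal H_0\oplus\mathcal H_1\oplus\mathcal V,\qquad\mathcal S^\perp=(\mathcal H_2\ominus\mathcal V)\oplus\mathcal H_3\oplus\cdots.\tag{5}$$
As spaces of functions of $(w,z)$, these do not depend on $t$.

An element of $\mathcal S$ is killed by $Q$ exactly when it is the same polynomial of $x$ in all classes. A polynomial of degree at most two, with quadratic part $x^\top Ax$, lies in $\mathcal S$ exactly when $w^\top Aw-\mathrm{tr}A\in\mathcal V$. This condition is free of $t$, so $r$ is constant. Moreover $r\ge1$, since $Q\mathbf 1_{\{z=1\}}\ne0$.

Next, no nonzero $e\in\mathcal R$ is a polynomial in every class. Indeed, $Pe=0$ reads
$$\sum_k\pi_k\,e(x,k)\,\phi(x-t\mu_k)=0,$$
and exponentials $\exp(t\mu_k^\top x)$ with distinct $\mu_k$ are linearly independent over the polynomials. In particular $\mathcal S\cap\mathcal R=\{0\}$, so the odds are positive by Lemma 1. Also, every nonzero $e\in\mathcal R$ has a nonzero component in some $\mathcal H_j$ with $j\ge4$.

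Let $c>1$ and take $x=ct\mu_z+w$. With an independent standard normal vector $\varepsilon$, put
$$y=x/c+\sqrt{1-c^{-2}}\,\varepsilon=t\mu_z+\tilde w.$$
Then $(y,z)$ has the true distribution at separation $t$. Mehler's formula [9] gives $\mathbb E[h_\alpha(w)|\tilde w]=c^{-|\alpha|}h_\alpha(\tilde w)$. So $T$ acts on $\mathcal H_j$ as multiplication by $c^{-j}$, once $w$ is renamed $\tilde w$.

By (5), Lemma 2 applies with $a=b=c^{-4}$. The component of degree at least four makes the inequality strict. Thus $\omega_i(t)<\omega_i(ct)$ for $i\le r$, and (1) concludes the proof. ∎

## B Proof of Proposition 2

We need the behavior of the penalty at small separation. Take the model $\mathcal M_q$ with $\Sigma=I$ and $\bar\mu=0$. Put $N_j=\binom{d+j}{d}$ and $u_\alpha(\mu)=\mu^\alpha/\sqrt{\alpha!}$. For polynomials $u,v$ on $\mathbb R^d$, define
$$B(u,v)=\sum_k\pi_k\sum_{|\gamma|=q}\frac{\partial^\gamma u(\mu_k)\,\partial^\gamma v(\mu_k)}{\gamma!}.$$

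**Lemma 3** *Let $j\ge1$, and assume that $B(u,u)>0$ whenever $q\le\deg u<q+j$. Let $G$ be the matrix, in the basis $(u_\alpha)_{|\alpha|=q+j}$, of the quadratic form*
$$u\mapsto\min_{\deg v<q+j}B(u-v,u-v).$$
*Then, for every $\zeta>0$,*
$$\lim_{t\to0}\mathrm{pen}(t,\zeta t^{2j})=gN_q-N_{q+j}+\zeta\,\mathrm{tr}(G+\zeta I)^{-1}.$$

**Proof of Lemma 3**

Put $\beta=\zeta t^{2j}$. Here $\mathcal S=\mathcal H_0\oplus\dots\oplus\mathcal H_q$ has dimension $gN_q$, with orthonormal basis $\mathbf 1_{\{z=k\}}h_\gamma(w)/\sqrt{\pi_k}$, $|\gamma|\le q$. Let $K_t$ be the matrix of the form $\|Ps\|^2$ in this basis. Its eigenvalues are the $\lambda_i$ and 1. For $\lambda\in[0,1]$,
$$0\le\frac{\beta}{\beta+\lambda}-\frac{\beta(1-\lambda)}{\beta(1-\lambda)+\lambda}=\frac{\beta\lambda^2}{(\beta+\lambda)(\beta(1-\lambda)+\lambda)}\le\beta.$$
Hence $\mathrm{pen}=\beta\,\mathrm{tr}(K_t+\beta I)^{-1}+o(1)$.

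*Approximation of $K_t$.* For $s\in\mathcal S$, put $m_\alpha(s)=\mathbb E[s\,h_\alpha(x)]$. We have $\mathbb Eh_\alpha(\mu+w)=u_\alpha(\mu)$. Gaussian integration by parts then shows that the linear form $m_\alpha$ has coordinates
$$\sqrt{\pi_k}\;t^{|\alpha|-|\gamma|}\,\partial^\gamma u_\alpha(\mu_k)/\sqrt{\gamma!}.\tag{6}$$
These vanish when $|\gamma|>|\alpha|$. Let $A_t$ be the matrix whose rows are the $m_\alpha$ with $|\alpha|\le q+j$.

Let $f_t$ be the density of $x$. Jensen's inequality and $\bar\mu=0$ give $f_t\ge e^{-O(t^2)}\phi$, uniformly in $x$. The function $f_t\,Ps/\phi$ is a finite sum of polynomials times exponentials, so it lies in $L^2(\phi)$. Its Hermite coefficients are the $m_\alpha(s)$. Therefore
$$\|Ps\|^2=\int\frac{(f_t\,Ps)^2}{f_t}\le e^{O(t^2)}\sum_\alpha m_\alpha(s)^2=e^{O(t^2)}\Big(|A_ts|^2+O(t^{2j+2})\|s\|^2\Big).$$
For the last step, (6) contains a factor $t^{j+1}$ when $|\alpha|>q+j$, and the squares of (6) are summable at $t=1$.

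Conversely, take $v=\sum_{|\alpha|\le q+j}m_\alpha(s)h_\alpha(x)$. Then $\mathbb E[(Ps)v]=|A_ts|^2$. Also $\|v\|^2=(1+o(1))|A_ts|^2$, because the Gram matrix of these finitely many $h_\alpha$ under $f_t$ tends to the identity. The Cauchy–Schwarz inequality gives $\|Ps\|^2\ge(1-o(1))|A_ts|^2$, uniformly in $s$.

Since $t^{2j+2}=o(\beta)$, the matrix $K_t+\beta I$ lies between $(1\pm o(1))(A_t^\top A_t+\beta I)$ in the positive semidefinite order. The matrices $A_t^\top A_t$ and $A_tA_t^\top$ have the same nonzero eigenvalues, so
$$\mathrm{pen}=gN_q-N_{q+j}+\beta\,\mathrm{tr}(A_tA_t^\top+\beta I)^{-1}+o(1).\tag{7}$$

*Passage to the limit.* Let $D_t$ be diagonal with entries $t^{\max(|\alpha|-q,0)}$. By (6), $D_t^{-1}A_tA_t^\top D_t^{-1}$ converges to a block diagonal matrix $G_0$. Its block on $|\alpha|<q$ is the identity, and its other block has entries $B(u_\alpha,u_{\alpha'})$.

Moreover $\sqrt\beta D_t^{-1}\to\sqrt\zeta E_0$, where $E_0$ projects on the coordinates with $|\alpha|=q+j$. The hypothesis makes $G_0+\zeta E_0$ positive definite. Thus
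$$\beta(A_tA_t^\top+\beta I)^{-1}\to\zeta E_0(G_0+\zeta E_0)^{-1}E_0.$$
The Schur complement of the lower-degree block in $G_0$ is $G$. So the trace of this limit is $\zeta\,\mathrm{tr}(G+\zeta I)^{-1}$, and (7) gives the lemma. ∎

**Proof of Proposition 2**

The elements of $\mathcal S$ killed by $Q$ are the polynomials of $x$ of degree at most $q$, so $r=(g-1)N_q$.

(i) In the proof of Proposition 1, $\mathcal S$ is now the sum of the $\mathcal H_j$ with $j\le q$. We can therefore take $a=c^{-2q}$ and $b=c^{-2q-2}$, and the inequality is again strict. This gives $\omega_i(ct)>c^2\omega_i(t)$, and (3) follows from (1).

For (ii) and (iii), choose coordinates in which $\Sigma=I$, $\bar\mu=0$ and $\sum_k\pi_k\mu_k\mu_k^\top=\mathrm{diag}(\kappa)$. The hypothesis of Lemma 3 always holds for $j=1$. If $u=\sum_{|\alpha|=q+1}c_\alpha u_\alpha$, its derivatives of order $q$ are linear forms with mean zero over the $\mu_k$. So $v=0$ attains the minimum. Writing $e_i$ for the $i$th unit multi-index,
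$$B(u,u)=\sum_{|\gamma|=q}\sum_i\kappa_i(\gamma_i+1)\,c_{\gamma+e_i}^2=\sum_{|\alpha|=q+1}(\alpha^\top\kappa)\,c_\alpha^2.$$
Lemma 3 then gives
$$\lim_{t\to0}\mathrm{pen}(t,\zeta t^2)=F(\zeta):=r-\sum_{|\alpha|=q+1}\frac{\alpha^\top\kappa}{\zeta+\alpha^\top\kappa}.$$
The function $F$ is strictly increasing because $\kappa\ne0$.

(ii) For $c>1$, as $t\to0$, we have $\mathrm{pen}(ct,t^2)\to F(c^{-2})$, whereas $\mathrm{pen}(t,t^2/c^{2+\epsilon})\to F(c^{-2-\epsilon})<F(c^{-2})$.

(iii) For $0<t'<t$, (3) gives $\mathrm{pen}(t,\beta)<\mathrm{pen}(t',\beta t'^2/t^2)$. As $t'\to0$, the right-hand side tends to $F(\beta/t^2)$, which is the bound (4). The last assertion is the limit displayed above. ∎

## C Proof of Proposition 3

Let $y$ be the noisy observation and $\mu_k$ the true means. For each class, choose $A_k$ such that $A_kA_k^\top=\Sigma_k$ and $A_k^{-1}\Gamma A_k^{-\top}=\mathrm{diag}(\delta_{k1},\dots,\delta_{kd})$. Given $z=k$, put
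$$w=A_k^{-1}(x-\mu_k),\qquad\tilde w_j=(1+\delta_{kj})^{-1/2}\big(A_k^{-1}(y-\mu_k)\big)_j.$$
The pairs $(w_j,\tilde w_j)$ are independent, with standard normal margins and correlations $(1+\delta_{kj})^{-1/2}$. By Mehler's formula,
$$T\big[\mathbf 1_{\{z=k\}}h_\alpha(w)\big]=\prod_j(1+\delta_{kj})^{-\alpha_j/2}\;\mathbf 1_{\{z=k\}}h_\alpha(\tilde w).$$
The spaces $\mathcal S$ and $\tilde{\mathcal S}$ are spanned by the terms with $|\alpha|\le2$. So Lemma 2 applies with $a=(1+\delta_+)^{-2}$ and $b=(1+\delta_-)^{-3}$. Finally $(1+\delta_-)^{3/2}\ge1+\frac32\delta_-$, so $b\le a$ when $\delta_+\le\frac32\delta_-$. ∎

## D Proof of Proposition 4

Let $m\ge2$, $x=(x_1,\dots,x_m)$ and $y=(x_1,\dots,x_{m-1})$. Take for $\mathcal L$ and $\tilde{\mathcal L}$ the functions which are symmetric in the measurements. They contain the scores. They are stable under $P$ and $\tilde P$, because the posterior probabilities are symmetric.

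We use the Hoeffding decomposition [7] within each class. Every $f\in\mathcal L$ is an orthogonal sum
$$f=\sum_{j=0}^m\ \sum_{A\subset\{1,\dots,m\},\,|A|=j}\psi_j(z,x_A).$$
Here $\psi_j$ is symmetric, and it vanishes when any one measurement is integrated out given $z$. The operator $T$ deletes the terms with $m\in A$ and leaves the kernels unchanged. It therefore multiplies the squared norm of the part of order $j$ by
$$\binom{m-1}{j}\Big/\binom mj=1-\frac jm.$$

Let $\mathcal U$ be the span of the components of $\nabla_\eta\log p(x_1|z;\eta)$. The space $\mathcal S$ is described by $\psi_0$ arbitrary, $\psi_1\in\mathcal U$ and $\psi_j=0$ for $j\ge2$. Its orthogonal complement is described by $\psi_0=0$ and $\psi_1\perp\mathcal U$. The same descriptions hold with $m-1$ measurements. Lemma 2 applies with $a=b=1-1/m$ and gives $\omega_i(m-1)\le\omega_i(m)$.

In the categorical case, $\mathcal U$ contains every kernel of order one. For $m\ge3$ we can then take $b=1-2/m$, which gives $\omega_i(m-1)\le\frac{m-2}{m-1}\,\omega_i(m)$. The statements on the penalty follow from (1). ∎

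## E Proofs of Propositions 5 and 6

Let $\tau_k(x)$ be the posterior probability of class $k$, and let $\ell_{kl}=\log(\tau_l/\tau_k)$. Since $J_c-J$ is the expected conditional variance of the complete score,
$$J_c-J=\sum_{k<l}\mathbb E\big[\tau_k\tau_l\,\nabla\ell_{kl}\nabla\ell_{kl}^\top\big].\tag{8}$$
A nonzero eigenvalue $\rho$ of $J_c^{-1}(J_c-J)$ contributes $\beta\rho/(1-(1-\beta)\rho)$ to the penalty.

Let $X$ follow the balanced mixture of $\mathcal N(-t,1)$ and $\mathcal N(t,1)$. We have $\mathrm{sech}^2u=1-u^2+\frac23u^4+O(u^6)$ uniformly on $\mathbb R$. Together with $\mathbb EX^2=1+t^2$, $\mathbb EX^4=3+6t^2+t^4$ and $\mathbb EX^6=15+O(t^2)$, this gives
$$I_0:=\mathbb E\,\mathrm{sech}^2(tX)=1-t^2+t^4+O(t^6),$$
$$I_2:=\mathbb E\,X^2\mathrm{sech}^2(tX)=1-2t^2+4t^4+O(t^6).$$
By symmetry, $\mathbb E\,X\,\mathrm{sech}^2(tX)=0$.

**Proof of Proposition 5**

Write the means as $m\mp\delta$ and the variance as $v$. At the true value $(m,\delta,v)=(0,t,1)$,
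$$J_c=\mathrm{diag}(1,1,\tfrac12),\qquad\nabla\ell_{12}=(-2t,\,2x,\,-2tx),\qquad\tau_1\tau_2=\tfrac14\mathrm{sech}^2(tx).$$
By (8), the nonzero eigenvalues of $J_c^{-1}(J_c-J)$ are
$$t^2I_0=t^2+O(t^4)\qquad\text{and}\qquad(1+2t^2)I_2=1+O(t^4).$$
They contribute $\beta t^2+O(t^4)$ and $1+O(t^4)$. ∎

**Proof of Proposition 6**

Use the parameters $\log(\pi_2/\pi_1)$, $m$, $\delta$ and $v$, followed by $\pi_3$ and the third mean. Then $J_c$ is diagonal and does not depend on $M$. Its first four entries are $\frac18,\frac12,\frac12,\frac12$, and $\nabla\ell_{12}=(1,-2t,2x,-2tx,0,0)$.

Fix $t$ and let $M\to\infty$. Denote the class densities by $f_k$. For $k\le2$, the weight of the term $(k,3)$ in (8) is at most $\sqrt{f_kf_3}$, while the gradients are polynomials in $x$ and $M$. These terms therefore tend to zero. By dominated convergence, the term $(1,2)$ tends to
$$\tfrac18\,\mathbb E\big[\mathrm{sech}^2(tX)\,\nabla\ell_{12}\nabla\ell_{12}^\top\big].$$
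The limiting nonzero eigenvalues are
$$(1+t^2)I_0=1+O(t^6)\qquad\text{and}\qquad(1+t^2)I_2=1-t^2+2t^4+O(t^6).$$
The corresponding odds are $O(t^6)$ and $t^2-t^4+O(t^6)$. So the limiting penalty satisfies
$$\mathrm{pen}_\infty(t,t^2)=\tfrac32+\tfrac14t^2+O(t^4).$$
Choose $t<1/2$ small enough that $\mathrm{pen}_\infty(2t,4t^2)>\mathrm{pen}_\infty(t,t^2)$. By continuity, the same inequality holds for large finite $M$. This is the claim with $\beta=4t^2$. ∎

## F Proof of Proposition 7

Put $K(w)=h_0(w)^2+h_1(w)^2+h_2(w)^2=(3+w^4)/2$. For a function $\psi$ of $x$,
$$\|Q(\mathbf 1_{\{z=k\}}\psi)\|^2=\pi_k\,\mathbb E\big[(1-\tau_k)\psi^2\,\big|\,z=k\big].$$
We sum this identity over the orthonormal Hermite basis of $\mathcal S$. Writing $x=\Delta+\sigma u$, we get
$$\sum_i\rho_i=\int\tau_2\,K(x)\phi(x)\,dx+\int\tau_1\,K(u)\phi(u)\,du.\tag{9}$$

Let $L=2\sqrt{\log(1/\sigma)}$ and $u=Lv$. Then
$$\frac{\tau_2}{\tau_1}=\frac{(1-\sigma)\phi(u)}{\sigma^2\phi(x)}=(1-\sigma)\exp\Big(\frac{L^2(1-v^2)}2+\frac{x^2}2\Big).$$
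As $\sigma\to0$ with $v$ fixed, $x\to\Delta$, and $\tau_2\to\mathbf 1_{\{|v|<1\}}$ for $|v|\ne1$. Since $x^2/2\le\Delta^2+\sigma^2L^2v^2$, we also have $\tau_2\le\exp(\Delta^2-v^2)$ for $|v|\ge2$ and $\sigma$ small.

The function $K\phi$ is bounded. By dominated convergence, the first integral in (9) is equivalent to $2\sigma LK(\Delta)\phi(\Delta)$. In the second, $\tau_1\phi(u)=\tau_2\,\sigma^2\phi(x)/(1-\sigma)$, so that integral is $O(\sigma^2L^5)=o(\sigma L)$.

In particular all the $\rho_i$ tend to zero. Hence $\mathrm{pen}\sim\beta\sum_i\rho_i$, which is the stated equivalent. ∎

## G Proof of Proposition 8

We apply Lemma 3 with $j=2$. Write $(\xi_1,\xi_2)$ for the coordinates of a point of the plane. The five points $\mu_k$ have mean zero and lie on the ellipse
$$\Phi:=\xi_1^2/M^2+\xi_2^2-1=0.$$
A polynomial of degree at most two which vanishes at five points of an ellipse is a multiple of its equation.

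Suppose that $\deg u\le q+2$ and $B(u,u)=0$. Then $\partial^\gamma u=c_\gamma\Phi$ for all $|\gamma|=q$, with constants $c_\gamma$. For $|\gamma'|=q-1$, equality of mixed derivatives gives
$$c_{\gamma'+e_1}\partial_2\Phi=c_{\gamma'+e_2}\partial_1\Phi.$$
Since $\partial_1\Phi$ and $\partial_2\Phi$ are linearly independent, all the $c_\gamma$ vanish, and so $\deg u<q$. Thus the hypothesis of Lemma 3 holds, and its matrix $G_M$ is positive definite for every $M$.

Now consider
$$u=\frac{2\,\xi_2^{q+2}}{(q+2)!}+\Big(\frac{\xi_1^2}{M^2}-1\Big)\frac{\xi_2^q}{q!}.$$
Its derivative $\partial_2^qu=\Phi$ vanishes at the $\mu_k$. Its other derivatives of order $q$ are $2\xi_1\xi_2/M^2$ and, when $q=2$, also $\xi_2^2/M^2$. These are $O(1/M)$ at the $\mu_k$, so $B(u,u)=O(M^{-2})$.

The coefficient of $u$ on $u_{(0,q+2)}$ is $2/\sqrt{(q+2)!}$, which does not depend on $M$. So the smallest eigenvalue of $G_M$ is $O(M^{-2})$, and $\mathrm{tr}\,G_M^{-1}\to\infty$ as $M\to\infty$.

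Choose $M>1$ with $\mathrm{tr}\,G_M^{-1}>\mathrm{tr}\,G_1^{-1}$. Then choose $\zeta>0$ small enough that
$$\mathrm{tr}(G_M+\zeta I)^{-1}>\mathrm{tr}(G_1+\zeta I)^{-1}.$$
By Lemma 3, the proposition holds with $\beta=\zeta t^4$ for all small $t$. ∎

## References

[1] X. Bing, D. Kong, and B. Li. Convergence and optimality of the EM algorithm under multi-component Gaussian mixture models. arXiv:2509.08237, 2025.

[2] G. Celeux and G. Govaert. Gaussian parsimonious clustering models. *Pattern Recognition*, 28:781–793, 1995.

[3] B. Cortés Oyarce and M. Petrache. Sectional curvature of the Fisher-Rao metric: Gaussian models, exponential families and Gaussian mixtures. arXiv:2612.04621, 2026.

[4] A. Dembo, A. Kagan, and L. A. Shepp. Remarks on the maximum correlation coefficient. *Bernoulli*, 7:343–350, 2001.

[5] A. P. Dempster, N. M. Laird, and D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society, Series B*, 39:1–38, 1977.

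[6] B. Efron. The efficiency of logistic regression compared to normal discriminant analysis. *Journal of the American Statistical Association*, 70:892–898, 1975.

[7] B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9:586–596, 1981.

[8] Z. Fan, R. R. Lederman, Y. Sun, T. Wang, and S. Xu. Maximum likelihood for high-noise group orbit estimation and single-particle cryo-EM. arXiv:2107.01305, 2021.

[9] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[10] O. Johnson. Maximal correlation and the rate of Fisher information convergence in the central limit theorem. arXiv:1905.11913, 2019.

[11] A. Katsevich and A. S. Bandeira. Likelihood maximization and moment matching in low SNR Gaussian mixture models. *Communications on Pure and Applied Mathematics*, 76, 2023.

[12] B. Klartag and O. Ordentlich. The strong data processing inequality under the heat flow. arXiv:2406.03427, 2024.

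[13] J. Ma, L. Xu, and M. I. Jordan. Asymptotic convergence rate of the EM algorithm for Gaussian mixtures. *Neural Computation*, 12:2881–2907, 2000.

[14] K. Nigam, A. K. McCallum, S. Thrun, and T. Mitchell. Text classification from labeled and unlabeled documents using EM. *Machine Learning*, 39:103–134, 2000.

[15] T. J. O'Neill. Normal discrimination with unclassified observations. *Journal of the American Statistical Association*, 73:821–826, 1978.

[16] B. N. Parlett. *The Symmetric Eigenvalue Problem*. SIAM, 1998.

[17] R. A. Redner and H. F. Walker. Mixture densities, maximum likelihood and the EM algorithm. *SIAM Review*, 26:195–239, 1984.

[18] V. Vandewalle. *Estimation et sélection en classification semi-supervisée*. PhD thesis, Université de Lille 1, 2009. Cited as described in [19].

[19] V. Vandewalle, C. Biernacki, G. Celeux, and G. Govaert. A predictive deviance criterion for selecting a generative model in semi-supervised classification. Research Report 7377, INRIA, 2010.
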